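\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,enumerate,hyperref}
\allowdisplaybreaks

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\xP{{\mathbb P}}
\def\bX{{\bf X}}
\def\bY{{\bf Y}}
\def\bU{{\bf U}}
\def\bZ{{\bf Z}}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{crllr}[thrm]{Corollary}
\newtheorem{dfntn}[thrm]{Definition}

\begin{document}

\title[]{The Statistical Price of Linear Programming in High-dimensional Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a doubly logarithmic factor, the trade-off between the size of a linear program and the number of observations that it needs in rank one matrix regression. If the parameter is a $d\times d$ matrix with $s$-sparse factors and the design is Gaussian, about $\nu=s\log(ed/s)$ observations identify it. We show that every estimator with a fixed penalty representable by $N$ linear inequalities needs at least of the order of $\nu^2/(\log N(\log\log N)^4)$ observations. This holds for any auxiliary variables, any data-fit term and any tuning, and relies on no complexity conjecture. The Self-Tuned Dantzig estimator on a suitable dictionary succeeds with of the order of $\nu^2/\log N$ observations. Thus a linear program must have size $\exp(d^{1-o(1)})$ to match the nuclear norm. The main tool is a nearly sharp bound on the Gaussian width of linear relaxations. It also raises the lower bounds $\exp(cd^{1/3})$ and $\exp(c\sqrt d)$ for polyhedral approximation of the positive semidefinite cone to $\exp(cd/\log^4d)$.
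\end{abstract}

\section{Introduction}\label{s1}
We study the regression model
\begin{equation}\label{model}
y_i=\langle X_i,B^*\rangle+u_i,\qquad i=1,\dots,n,
\end{equation}
where the $X_i$ are independent $d\times d$ matrices with i.i.d.\ standard Gaussian entries and the $u_i$ are errors. The unknown parameter belongs to the set
$$
\Theta_s\triangleq\{ab^T:\ a,b\in\R^d\text{ are unit vectors with at most $s$ non-zero entries}\},
$$
where $1\le s\le d$. The case $s=d$ is rank one trace regression. The effective dimension of $\Theta_s$ is $\nu\triangleq s\log(ed/s)$.

For sparse vectors, Gautier and Tsybakov (2013) showed that pivotal estimation does not require the conic programs used, for example, by Belloni, Chernozhukov and Wang (2011). Their Self-Tuned Dantzig estimator is a linear program, and it attains the usual rates under sensitivity conditions. Their motivation was that linear programs can be solved in higher dimensions. One is led to ask whether conic programming can always be dispensed with in this way, and what is lost if it cannot. Second-order cones have accurate polyhedral approximations of small size (Ben-Tal and Nemirovski (2001)), so the question is mainly about semidefinite programming. Model \eqref{model} is its simplest instance. For $s=d$, the matrix Dantzig selector, which penalizes the nuclear norm, works with $n$ of the order $d$ (Cand\`es and Plan (2011)).

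We prove that, for the best linear program of size $N$, the required number of observations obeys
\begin{equation}\label{law}
n\,\log N\asymp\nu^2
\end{equation}
up to a factor $(\log\log N)^4$, in the whole range from polynomial size to $N=e^{\nu}$. The lower bound, Theorem~\ref{tlow}, covers every design-independent penalty that can be written with $N$ linear inequalities and any number of auxiliary variables. The data-fit term is arbitrary. The upper bound, Theorem~\ref{tup}, is attained by the estimator of Gautier and Tsybakov (2013), applied to a suitable dictionary. Their estimator is therefore nearly optimal among all linear programs of this type. On the other hand, for $s=d$ no such program of polynomial size does much better than one that ignores the rank and estimates all $d^2$ entries.

The trade-off between the complexity of a convex relaxation and the sample size was put forward by Chandrasekaran and Jordan (2013), who computed it for particular relaxations. The link with Gaussian widths comes from Gordon (1988); see Chandrasekaran, Recht, Parrilo and Willsky (2012). Oymak, Jalali, Fazel, Eldar and Hassibi (2015) proved a lower bound of order $s^2$ for combinations of the $\ell_1$ and nuclear norms. These results concern given families of penalties.

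Lower bounds valid for all linear programs start with Yannakakis (1991). They are known for many combinatorial problems; see Braun, Fiorini, Pokutta and Steurer (2015), Chan, Lee, Raghavendra and Steurer (2016), Kothari, Meka and Raghavendra (2017) and, for random instances, Brown-Cohen and Raghavendra (2020). Kothari and Lin (2026) obtain exponential lower bounds for semidefinite relaxations of constraint satisfaction problems. Here we need an argument that separates linear from semidefinite programs on Gaussian data.

The closest work is Fawzi (2021); see also Song and Parrilo (2023). Fawzi considers the set of $d\times d$ positive semidefinite matrices of trace one. He shows, by hypercontractivity, that a polytope containing this set and having at most twice its Gaussian width has size at least $\exp(cd^{1/3})$. For approximation within a constant factor in every direction, he obtains $\exp(c\sqrt d)$. These are the best bounds we know of, while nets give the upper bound $\exp(Cd)$. Our Theorem~\ref{twidth} yields $\exp(cd/\log^4d)$ for both problems. Obtaining the correct power of $\log N$ is what makes \eqref{law} possible. The same theorem limits the verification of design conditions by linear relaxations (Corollary~\ref{crip}).

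\section{Notation}\label{s2}
For matrices, $\langle A,B\rangle={\rm tr}(A^TB)$, and $|A|_q$ is the $\ell_q$ norm of the entries. The $L^r$ norm of a random variable is $\|\cdot\|_r$. We write $x_-=\max(-x,0)$, $\bY=(y_i)_{i\le n}$, $\bU=(u_i)_{i\le n}$ and $\bX B=(\langle X_i,B\rangle)_{i\le n}$. The adjoint of $\bX$ is $\bX^T$. The letters $c$ and $C$ stand for positive absolute constants that may change from line to line. For $N\ge16$, we set
$$
\varphi(N)\triangleq\log N\,(\log\log N)^4 .
$$

The support function of a set of matrices $T$ is $h_T(A)=\sup_{B\in T}\langle A,B\rangle$. Its Gaussian width is $w(T)=\E h_T(G)$. Here and below, $G$ is a matrix with i.i.d.\ standard Gaussian entries.

A polyhedron has {\em size at most $N$} if it is a linear image of a set defined by $N$ linear inequalities and any number of linear equations, in any number of variables. The smallest such $N$ is also called the extension complexity. Linear maps and sections by hyperplanes do not increase the size. The size of an intersection is at most the sum of the sizes.

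For $x\in\R^d$, let $a(x)\in\{-1,0,1\}^d$ retain the signs of the $s$ entries of $x$ that are largest in absolute value, and vanish elsewhere. If $\xi$ is standard Gaussian in $\R^d$, then by symmetry
\begin{equation}\label{flat}
\E[\xi\,|\,a(\xi)]=\gamma\,a(\xi),\qquad\text{with}\quad s\gamma^2\ge c\nu .
\end{equation}
Here $\gamma$ is the expected average of the $s$ largest $|\xi_i|$. The inequality follows by taking the maximum in each of $s$ disjoint blocks of $\lfloor d/s\rfloor$ coordinates.

\section{The Estimators}\label{s3}
\begin{dfntn}
A {\em penalty of size at most $N$} is a function $F:\R^{d\times d}\to(-\infty,\infty]$ whose epigraph is a polyhedron of size at most $N$. An {\em estimator based on $F$} is a solution, with finite value, of
\begin{equation}\label{general}
\min_{B\in\R^{d\times d}}\big(\ell(\bX B)+F(B)\big),
\end{equation}
where $\ell:\R^n\to(-\infty,\infty]$ is any function. The function $\ell$ may depend on $(\bX,\bY)$ in an arbitrary way, while $F$ is non-random.
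\end{dfntn}

This covers criteria of Dantzig, Lasso, Square-root Lasso and least absolute deviation type, in penalized or constrained form. A data-driven positive weight on $F$ can be absorbed in $\ell$. We call a matrix $B$ {\em accurate} if
$$
|B-B^*|_2\le\frac12\qquad\text{and}\qquad\frac1{\sqrt n}|\bX(B-B^*)|_2\le\frac12 .
$$
This is a weak requirement, since for $B=0$ both errors are about one.

We now describe the member of the class that gives the upper bound. Fix an integer $1\le m\le s$. Cut $\{1,\dots,d\}$ into consecutive intervals of length $\lceil md/s\rceil$, the last one possibly shorter. In each interval $I$, consider all subsets of cardinality $\min(m,|I|)$. For each subset, take a $1/2$-net, of cardinality at most $5^m$, of the unit vectors supported on it. Let $\mathcal V$ be the union of these nets, and let $A_1,\dots,A_p$ be the matrices $vv'^T$ with $v,v'\in\mathcal V$. Then
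\begin{equation}\label{psize}
p\le d^2(10ed/s)^{2m}.
\end{equation}
This dictionary is a discrete relative of the sparse rank one atoms of Richard, Obozinski and Vert (2014).

Let $\bZ$ be the $n\times p$ matrix with entries $z_{ik}=\langle X_i,A_k\rangle$. For $\lambda>0$, define
\begin{equation}\label{std}
\widehat\theta\in\mathop{\rm argmin}_{\theta\in\R^p}\left(|\theta|_1+\lambda\left|\frac1n\bZ^T(\bY-\bZ\theta)\right|_\infty\right),\qquad\widehat B=\sum_{k=1}^p\widehat\theta_kA_k .
\end{equation}
This is the Self-Tuned Dantzig estimator for the design $\bZ$, with identity normalization and with the scale variable eliminated. It has the form \eqref{general} with $F(B)=\min\{|\theta|_1:\sum_k\theta_kA_k=B\}$, a penalty of size at most $2p+1$.

\begin{lmm}\label{ldict}
Every $B\in\Theta_s$ can be written as $\sum_k\theta_kA_k$ with $|\theta|_1\le12s/m$.
\end{lmm}
\noindent{\bf Proof.} There are at most $2s/m$ intervals. Hence the support of an $s$-sparse unit vector splits into at most $3s/m$ groups, each lying in one interval and having at most $m$ elements. The convex hull of a $1/2$-net of the unit sphere contains the ball of radius $1/2$. By the Cauchy-Schwarz inequality, the vector is therefore a combination of elements of $\mathcal V$ whose coefficients have $\ell_1$ norm at most $2\sqrt{3s/m}$. Apply this to both factors of $B$.\hfill$\square$

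\section{Width Characteristics of Linear Programs}\label{s4}
In this section, matrices are of dimension $d_1\times d_2$, and $\xi\in\R^{d_1}$, $\zeta\in\R^{d_2}$ are independent standard Gaussian vectors.

\begin{thrm}\label{twidth}
Let $P\subset\R^{d_1\times d_2}$ be a polyhedron of size at most $N$, where $N\ge\max(d_1,d_2,16)$. For every measurable map $M:\R^{d_1}\times\R^{d_2}\to P$ with finitely many values,
$$
w(P)\ge\frac{c}{\sqrt{\varphi(N)}}\;\E\big[\xi^TM(\xi,\zeta)\,\zeta\big].
$$
\end{thrm}

The proof uses a linear functional $L_G$ that imitates an expectation under which $\xi$ and $\zeta$ have cross-covariance $tG$. No such distribution exists when $tG$ has operator norm larger than one, and this is the case of interest. We show that $L_G$ is nevertheless almost non-negative on each {\em fixed} non-negative function, for a value of $t$ that does not depend on the dimension.

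Testing a linear program against a pseudo-expectation is the method of Chan, Lee, Raghavendra and Steurer (2016). Our functional is a variant of the pseudo-calibration of Barak et al.\ (2019), which Brown-Cohen and Raghavendra (2020) applied to linear programs. The new part is the proof of positivity. We generate $G$ by a Brownian motion and follow the energy of the negative part, as in proofs of the maximum principle for stochastic PDEs (see Krylov (2007)). Our equation is not parabolic, and Lemma~\ref{lkey} takes the place of parabolicity.

Fix an integer $K\ge2$. Let $W$ be a standard Brownian motion in $\R^{d_1+d_2}$. Let $\mathcal P_K$ be the finite-dimensional space of polynomials $q(\tau,x)$ that have degree at most $K$ in $x\in\R^{d_1+d_2}$ and satisfy $\partial_\tau q+\frac12\sum_k\partial_{x_k}^2q=0$. For such $q$, the process $q(\tau,W_\tau)$ is a martingale. The operators
$$
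\partial_{ij}\triangleq\frac{\partial^2}{\partial x_i\,\partial x_{d_1+j}},\qquad i\le d_1,\ j\le d_2,
$$
act on $\mathcal P_K$, commute and are nilpotent.

\begin{lmm}\label{lkey}
There is an absolute constant $C_0$ with the following property. Set $H=C_0K\log^2K$. If $q\in\mathcal P_K$ and $q(0,0)\le0$, then
$$
\sum_{i,j}\big(\partial_{ij}q(0,0)\big)^2\le H^2S^2,\qquad\text{where}\quad S^2\triangleq K\int_0^\infty e^{-4Kh}\,\E\big[q(h,W_h)_-^2\big]\,dh .
$$
\end{lmm}
\noindent{\bf Proof.} Put $V_h=q(h,W_h)$. By Jensen's inequality, $\E[(V_h)_-^2]$ is non-decreasing in $h$, so that $\|(V_h)_-\|_2\le2Se^{2Kh}$. As $\E V_h=q(0,0)\le0$, we also have $\|V_h\|_1\le2\|(V_h)_-\|_1$. If $S=0$, then $q=0$. Otherwise we rescale $q$ so that $4S=1$, and then
\begin{equation}\label{l1}
\|V_h\|_1\le e^{2Kh},\qquad\forall\,h\ge0 .
\end{equation}

We turn \eqref{l1} into an $L^2$ bound at a small time. Since $V_{h'}=\E[V_h\,|\,W_{h'}]$ for $h'\le h$, the hypercontractive inequality of Nelson (1973) reads
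\begin{equation}\label{nelson}
\|V_{h'}\|_{r'}\le\|V_h\|_r\qquad\text{if}\quad1<r\le r'\quad\text{and}\quad(r'-1)h'\le(r-1)h .
\end{equation}
By the Hermite expansion, $\E V_h^2$ is a polynomial in $h$ of degree at most $K$ with non-negative coefficients. Thus $\|V_1\|_4\le\|V_3\|_2\le3^{K/2}\|V_1\|_2$. Together with $\|V_1\|_2\le\|V_1\|_1^{1/3}\|V_1\|_4^{2/3}$ and \eqref{l1}, this gives
\begin{equation}\label{top}
\|V_1\|_2\le3^K\|V_1\|_1\le e^{4K}.
\end{equation}

Let $J$ be the smallest integer $J\ge2$ with $2^J\ge KJ$. Then $2^J\le2KJ$ and $J\le C\log K$. Set $\epsilon=1/J$ and $\beta=(1+\epsilon)/(2+\epsilon)$. By \eqref{nelson} and H\"older's inequality,
\begin{equation}\label{step}
\|V_{h/2}\|_{1+\epsilon}\le\|V_h\|_{1+\epsilon/2}\le\|V_h\|_1^{1-\beta}\,\|V_h\|_{1+\epsilon}^{\beta}.
\end{equation}
Define $v_k=2^kK^{-1}\log\|V_{2^{-k}}\|_{1+\epsilon}$. Then $v_0\le4$ by \eqref{top}. Since $1-\beta\le1/2$, inequalities \eqref{l1} and \eqref{step} give $v_{k+1}\le2+2\beta v_k$. As $1\le2\beta\le1+\epsilon/2$, we obtain
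$$
v_J\le\sqrt e\,(4+2J)\le7J .
$$
Therefore $\|V_{2^{-J}}\|_{1+\epsilon}\le\exp(7JK2^{-J})\le e^7$. One more application of \eqref{nelson} yields
$$
\|V_{h_*}\|_2\le e^7,\qquad\text{where}\quad h_*=\epsilon2^{-J}\ge\frac1{2KJ^2}.
$$

The random variables $e_{ij}=(W_{h_*})_i(W_{h_*})_{d_1+j}/h_*$ are orthonormal. Gaussian integration by parts and the martingale property give $\E[V_{h_*}e_{ij}]=h_*\,\partial_{ij}q(0,0)$. By Bessel's inequality,
$$
\sum_{i,j}\big(\partial_{ij}q(0,0)\big)^2\le e^{14}h_*^{-2}\le(8e^7KJ^2)^2S^2 .\eqno\square
$$

We now define the functional. Let $b$ be a function on $\R^{d_1+d_2}$ that is square integrable for the standard Gaussian measure. Write $b=\sum_{k\ge0}b_k$, where $b_k$ is its Hermite component of degree $k$. Set
$$
q^b(\tau,x)=\sum_{k\le K}\tau^{k/2}b_k(x/\sqrt\tau).
$$
This is an element of $\mathcal P_K$, and $\partial_{ij}q^b(0,0)=\E[\xi_i\zeta_jb(\xi,\zeta)]$. With
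\begin{equation}\label{tdef}
t\triangleq\frac{\sqrt{K\log2}}{H}=\frac{\sqrt{\log2}}{C_0\sqrt K\log^2K},
\end{equation}
we put, for every matrix $g\in\R^{d_1\times d_2}$,
$$
L_g(b)\triangleq\Big[\exp\Big(t\sum_{i,j}g_{ij}\partial_{ij}-\frac{t^2}2\sum_{i,j}\partial_{ij}^2\Big)q^b\Big](0,0).
$$
The exponential is a finite sum. The map $b\mapsto L_g(b)$ is linear, and $L_g(1)=1$.

\begin{prpstn}\label{ppos}
For every square integrable $b$,
\begin{equation}\label{first}
\E\big[G_{ij}L_G(b)\big]=t\,\E\big[\xi_i\zeta_j\,b(\xi,\zeta)\big].
\end{equation}
If moreover $b\ge0$, then
\begin{equation}\label{pos}
\big\|L_G(b)_-\big\|_2\le2^{-K/4}\,\|b(\xi,\zeta)\|_2 .
\end{equation}
\end{prpstn}
\noindent{\bf Proof.} Let $G(\rho)$, $0\le\rho\le1$, be a matrix of independent standard Brownian motions, independent of $W$, with $G(1)=G$. Define the $\mathcal P_K$-valued process
$$
q_\rho=\exp\Big(t\sum_{i,j}G_{ij}(\rho)\partial_{ij}-\frac{t^2\rho}2\sum_{i,j}\partial_{ij}^2\Big)q^b .
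$$
Then $q_0=q^b$, $q_1(0,0)=L_G(b)$, and It\^o's formula gives
\begin{equation}\label{sde}
dq_\rho=t\sum_{i,j}\partial_{ij}q_\rho\,dG_{ij}(\rho).
\end{equation}
The coefficients of $q_\rho$ are polynomials in $(\rho,G(\rho))$. So all moments are finite, and $q_\rho$ is a martingale. The It\^o isometry gives
$$
\E[G_{ij}\,q_1(0,0)]=t\int_0^1\E\,\partial_{ij}q_\rho(0,0)\,d\rho=t\,\partial_{ij}q^b(0,0),
$$
which is \eqref{first}.

Now let $b\ge0$ and $\|b(\xi,\zeta)\|_2=1$. Set
$$
n_\rho(\tau)=\E\big[q_\rho(\tau,W_\tau)_-^2\big],\qquad\mathcal E_\rho=K\int_0^\infty e^{-2K\tau}n_\rho(\tau)\,d\tau .
$$
Since $n_\rho(\tau)$ is bounded by a polynomial in $(\rho,\tau)$, the function $\rho\mapsto\mathcal E_\rho$ is bounded on $[0,1]$.

We first bound $\mathcal E_0$. For $\tau\le1$, the variable $q^b(\tau,W_\tau)$ differs from the non-negative variable $\E[b(W_1)\,|\,W_\tau]$ by a term with second moment $\sum_{k>K}\tau^k\E b_k^2\le\tau^K$. For $\tau\ge1$, its own second moment is $\sum_{k\le K}\tau^k\E b_k^2\le\tau^K$. So $n_0(\tau)\le\tau^K$ for all $\tau$, and
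\begin{equation}\label{init}
\mathcal E_0\le\frac{K\cdot K!}{(2K)^{K+1}}\le2^{-K-1}.
\end{equation}

The function $y\mapsto y_-^2$ has a Lipschitz derivative, so It\^o's formula applies to it. From \eqref{sde} we get, for each $\tau$,
$$
n_\rho(\tau)=n_0(\tau)+t^2\int_0^\rho\E\Big[{\bf 1}_{\{q_{\rho'}(\tau,W_\tau)<0\}}\sum_{i,j}\big(\partial_{ij}q_{\rho'}(\tau,W_\tau)\big)^2\Big]d\rho' .
$$
Condition on $G(\rho')$ and $W_\tau$. On the event in the indicator, Lemma~\ref{lkey} applies to the polynomial $(h,x)\mapsto q_{\rho'}(\tau+h,W_\tau+x)$. By the independence of the increments of $W$,
$$
n_\rho(\tau)\le n_0(\tau)+t^2H^2\int_0^\rho K\int_0^\infty e^{-4Kh}\,n_{\rho'}(\tau+h)\,dh\,d\rho' .
$$
Multiply by $Ke^{-2K\tau}$ and integrate over $\tau$. We have $e^{-2K\tau-4Kh}=e^{-2K(\tau+h)}e^{-2Kh}$ and $K\int_0^\infty e^{-2Kh}dh=1/2$. Hence
$$
\mathcal E_\rho\le\mathcal E_0+\frac{t^2H^2}2\int_0^\rho\mathcal E_{\rho'}\,d\rho' .
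$$
Gronwall's lemma, \eqref{tdef} and \eqref{init} give $\mathcal E_1\le2^{K/2}\mathcal E_0\le2^{-K/2-1}$. Finally, $n_1(\tau)$ is non-decreasing in $\tau$, so that
$$
\E[L_G(b)_-^2]=n_1(0)\le2\mathcal E_1\le2^{-K/2}.\eqno\square
$$

\noindent{\bf Proof of Theorem~\ref{twidth}.} If $P$ is unbounded, then $w(P)=\infty$. So let $P$ have finite diameter $D$. Comparison with a segment gives $D\le\sqrt{2\pi}\,w(P)\le3w(P)$.

We use the factorization of Yannakakis (1991). Write $P$ as a linear image of a set defined by $N$ inequalities and some equations. Choose a preimage in this set for each value of $M$. Let $b^{(k)}(\xi,\zeta)\ge0$ be the slack of the $k$th inequality at the preimage of $M(\xi,\zeta)$. By linear programming duality, for every matrix $g$ there are multipliers $\mu_k(g)\ge0$ such that, for all $(\xi,\zeta)$,
\begin{equation}\label{fact}
h_P(g)-\langle g,M(\xi,\zeta)\rangle=\sum_{k=1}^N\mu_k(g)\,b^{(k)}(\xi,\zeta).
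\end{equation}
Discard the functions $b^{(k)}$ that vanish identically, and rescale the others to have maximum one. The left-hand side of \eqref{fact} is at most $D|g|_2$, so $\mu_k(g)\le D|g|_2$. Applying $L_g$ to \eqref{fact}, we find
$$
h_P(g)-\sum_{i,j}g_{ij}L_g(M_{ij})\ge-D|g|_2\sum_kL_g(b^{(k)})_- .
$$
Put $g=G$ and take expectations. Proposition~\ref{ppos} and the Cauchy-Schwarz inequality yield
$$
w(P)\ge t\,\E[\xi^TM\zeta]-D\sqrt{d_1d_2}\,N\,2^{-K/4}.
$$
Choose $K=\lceil4\log_2(3N^2)\rceil$. The last term is then at most $D/3\le w(P)$, and \eqref{tdef} gives $t\ge c/\sqrt{\varphi(N)}$.\hfill$\square$\vspace{0.3cm}

We record two consequences before returning to model \eqref{model}.

\begin{crllr}\label{cpsd}
Let $d\ge3$, and let $\mathcal D$ be the set of positive semidefinite $2d\times2d$ matrices of trace one. Let $P\supset\mathcal D$ be a polyhedron of size at most $N$, with $N\ge\max(d,16)$. If $w(P)\le A\,w(\mathcal D)$, then
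$$
\log N\ge\frac{c\,d}{A^2\log^4d}.
$$
\end{crllr}
\noindent{\bf Proof.} The projection of $P$ on the upper right $d\times d$ block has width at most $w(P)$. It contains $ab^T/2$ for all unit vectors $a,b$. Apply Theorem~\ref{twidth} to this projection, with $s=d$ and $M=a(\xi)a(\zeta)^T/(2d)$. By \eqref{flat}, $w(P)\ge cd/\sqrt{\varphi(N)}$. On the other hand, $w(\mathcal D)\le2\sqrt{2d}$. Hence $\varphi(N)\ge cd/A^2$. Either $\log N\ge d$ or $\log\log N\le\log d$, and the claim follows.\hfill$\square$\vspace{0.3cm}

This also covers approximation in every direction. Indeed, if $(1-\epsilon)(\mathcal D-A_0)\subset P\subset\mathcal D-A_0$ for some matrix $A_0$, the corollary applies to $A_0+P/(1-\epsilon)$ with $A=1/(1-\epsilon)$.

The second consequence concerns ordinary sparse regression. Let ${\bf W}$ be an $n\times2d$ standard Gaussian design matrix, and let $\Psi_n={\bf W}^T{\bf W}/n$. If a set $P$ contains $\Delta\Delta^T$ for all $2s$-sparse unit vectors $\Delta$, then
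$$
\delta_P\triangleq\sup_{M\in P}|\langle\Psi_n-I,M\rangle|
$$
is an upper bound on the restricted isometry constant of order $2s$.

\begin{crllr}\label{crip}
If such a set $P$ is a non-random polyhedron of size at most $N$, with $N\ge\max(n,d,16)$, then $\E\,\delta_P\ge c\,\nu/\sqrt{n\,\varphi(N)}$.
\end{crllr}
\noindent{\bf Proof.} Write ${\bf W}=({\bf W}_1,{\bf W}_2)$ with blocks of $d$ columns, and split $M$ accordingly. Changing the sign of ${\bf W}_2$ preserves the law of ${\bf W}$ and changes the sign of the off-diagonal blocks of $\Psi_n$ only. By the triangle inequality,
$$
n\,\E\,\delta_P\ge\E\,h_{P'}({\bf W}_2),\qquad\text{where}\quad P'=\{{\bf W}_1(M_{12}+M_{21}^T):\ M\in P\}.
$$
The polyhedron $P'$ contains ${\bf W}_1a({\bf W}_1^T\xi)\,a(\zeta)^T/s$, where $\xi\in\R^n$ and $\zeta\in\R^d$. Apply Theorem~\ref{twidth} to this map conditionally on ${\bf W}_1$, and then average over ${\bf W}_1$. Given $\xi$, the vector ${\bf W}_1^T\xi/|\xi|_2$ is standard Gaussian. So the averaged expectation in that theorem equals $s\gamma^2\,\E|\xi|_2\ge c\nu\sqrt n$.\hfill$\square$

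\section{Bounds on the estimation and prediction errors}\label{s5}
The lower bound makes no assumption on the errors. In particular, it holds for noiseless observations.

\begin{thrm}\label{tlow}
For every $0<\alpha<1$ there is a constant $c(\alpha)>0$ such that the following holds. Let $1\le s\le d$ and $N\ge\max(d,16)$, and let $F$ be a penalty of size at most $N$. If
\begin{equation}\label{nlow}
1\le n\le c(\alpha)\,\frac{\nu^2}{\log N\,(\log\log N)^4},
\end{equation}
then there exists $B^*\in\Theta_s$ such that, with probability at least $1-\alpha$, for every function $\ell$ for which \eqref{general} has a solution, at least one solution is not accurate.
\end{thrm}
\noindent{\bf Proof.} Set $\delta=\alpha/4$. Since $\nu\le d$, condition \eqref{nlow} with $c(\alpha)$ small enough implies $d\ge8/\delta$. Take $B^*=a(\xi)a(\zeta)^T/s$, where $\xi,\zeta\in\R^d$ are independent standard Gaussian vectors, independent of $\bX$. By Fubini's theorem, it is enough to prove the assertion for this random $B^*$, which takes finitely many values. We have $\E B^*=0$ and $\E\langle B^*,B\rangle^2=|B|_2^2/d^2$ for every fixed $B$.

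{\it Step 1: a level set of $F$ has large width.} Define
$$
f(B^*)=\min\{F(B):\ |B-B^*|_2\le1/2\}.
$$
Let $F_0\in(-\infty,\infty]$ be the smallest value with $\xP(f\le F_0)\ge\delta$. Then $\xP(f<F_0)<\delta$. If $F_0=\infty$, then with probability at least $1-\delta$ no matrix with finite penalty is accurate, and we are done. So let $F_0<\infty$.

By Ben-Tal and Nemirovski (2001), there is a polytope $T$ of size at most $Cd^2$ such that $\{|B|_2\le3/2\}\subset T\subset\{|B|_2\le2\}$. The polytope
$$
P=\{B:\ F(B)\le F_0\}\cap T
$$
is non-random and has size at most $N+Cd^2$.

On the event $\{f\le F_0\}$, let $M(B^*)$ be a minimizer in the definition of $f(B^*)$. Then $M(B^*)\in P$ and $\langle B^*,M(B^*)\rangle\ge1/2$. Fix a point $B_0\in P$, and set $M(B^*)=B_0$ outside this event. Then
$$
\E\langle B^*,M\rangle=\E\langle B^*,M-B_0\rangle\ge\frac\delta2-\E|\langle B^*,B_0\rangle|\ge\frac\delta2-\frac2d\ge\frac\delta4 .
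$$
By \eqref{flat}, $\E[\xi^TM\zeta]=s\gamma^2\,\E\langle B^*,M\rangle$. Since $\varphi(N+Cd^2)\le C\varphi(N)$, Theorem~\ref{twidth} gives
\begin{equation}\label{wide}
w(P)\ge c\,\delta\,\nu/\sqrt{\varphi(N)}.
\end{equation}

{\it Step 2: the image of this set contains a large ball.} We use the two-sided Chevet inequality (Vershynin (2018), Section 11.2). It states that, for every bounded set $P$,
$$
\E\sup_{|z|_2=1}\big|h_P(\bX^Tz)-w(P)\big|\le C\sqrt n\,\sup_{B\in P}|B|_2 .
$$
The map $z\mapsto h_P(\bX^Tz)$ is the support function of the convex compact set $\bX P$. By Markov's inequality, with probability at least $1-\delta$ it is at least $w(P)-C\sqrt n/\delta$ on the unit sphere. In view of \eqref{nlow} and \eqref{wide}, for $c(\alpha)$ small enough this implies
\begin{equation}\label{ball}
\bX P\supset\big\{y\in\R^n:\ |y|_2\le16(3/\delta+1/2)\sqrt n\big\}.
\end{equation}
Each of the following three events also has probability at least $1-\delta$:
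\begin{equation}\label{events}
f(B^*)\ge F_0,\qquad|\bX B^*|_2+|\bX B_0|_2\le3\sqrt n/\delta,\qquad|B_0-B^*|_2>3/4 .
\end{equation}
For the second event, use Markov's inequality. If the third fails, then $B_0\ne0$ and $\langle B^*,B_0\rangle\ge\sqrt7\,|B_0|_2/4$, which has probability at most $16/(7d^2)\le\delta$.

{\it Step 3: an inaccurate solution.} Suppose that \eqref{ball} and \eqref{events} hold, which occurs with probability at least $1-\alpha$. Let $\widehat B$ be an accurate solution of \eqref{general} for some $\ell$. Then $F(\widehat B)\ge f(B^*)\ge F_0$. The vector $16\bX\widehat B-15\bX B_0$ lies in the ball in \eqref{ball}, so it equals $\bX B_1$ for some $B_1\in P$.

The matrix $B=(B_1+15B_0)/16$ belongs to $P$. It satisfies $\bX B=\bX\widehat B$ and $F(B)\le F_0\le F(\widehat B)$. Hence $B$ is also a solution. But $|B-B_0|_2\le1/4$, and so $|B-B^*|_2>1/2$.\hfill$\square$\vspace{0.3cm}

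For the upper bound, we keep the distributional assumptions of Gautier and Tsybakov (2013). The errors may be heteroscedastic and may depend on the regressors. Given $0<\alpha<1$ and $0<\epsilon\le1$, set
$$
r=\sqrt{\frac{2\log(4p/\alpha)}n},\qquad\lambda=\Big(\frac{24s}{\epsilon m}\Big)^2,\qquad Q=\max_{k=1,\dots,p}\frac1n\sum_{i=1}^nz_{ik}^2u_i^2 .
$$

\begin{thrm}\label{tup}
Let $B^*\in\Theta_s$. Assume that the pairs $(X_i,u_i)$ are independent and that the variables $z_{ik}u_i$ are symmetric. If $\lambda r^2\le1/16$, then with probability at least $1-\alpha$ every solution of \eqref{std} satisfies
\begin{equation}\label{up}
\max\Big(|\widehat B-B^*|_2,\ \frac1{\sqrt n}|\bX(\widehat B-B^*)|_2\Big)\le\epsilon+2r\sqrt{\lambda Q}.
\end{equation}
In particular, let $(10ed)^4\le N\le e^\nu$, $m=\lfloor\log N/(4\log(10ed/s))\rfloor$ and $\epsilon=1/4$. Then the penalty has size at most $N$. Moreover, there is a constant $C(\alpha)$ such that, for $n\ge C(\alpha)\nu^2/\log N$, with probability at least $1-\alpha$ both errors are at most
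$$
\frac14+C(\alpha)\,\nu\sqrt{\frac{Q}{n\log N}}\,.
$$
\end{thrm}
\noindent{\bf Proof.} Let $\theta^*$ be the representation of $B^*$ given by Lemma~\ref{ldict}. Set
$$
\Delta=\widehat B-B^*,\quad R=|\widehat\theta-\theta^*|_1,\quad\Gamma=\Big|\frac1n\bZ^T\bX\Delta\Big|_\infty,\quad\eta=\Big|\frac1n\bZ^T\bU\Big|_\infty .
$$
Comparing the criterion at $\widehat\theta$ and at $\theta^*$, we get $|\widehat\theta|_1+\lambda(\Gamma-\eta)\le|\theta^*|_1+\lambda\eta$. Therefore
\begin{equation}\label{basic}
R+\lambda\Gamma\le\Lambda\triangleq2|\theta^*|_1+2\lambda\eta,\qquad\frac1n|\bX\Delta|_2^2\le R\,\Gamma\le\frac{\Lambda^2}{4\lambda}.
\end{equation}

Let $T$ be the set of matrices $B=\sum_k\theta_kA_k$ with $|B|_2=1$ and $|\theta|_1\le\sqrt\lambda$. Then $w(T)\le\sqrt{2\lambda\log(2p)}\le\sqrt n/4$. By Gordon (1988),
$$
\xP\Big(\inf_{B\in T}|\bX B|_2\ge\sqrt{n-1}-w(T)-x\Big)\ge1-e^{-x^2/2},\qquad\forall\,x>0 .
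$$
Take $x=\sqrt n/8$, and note that $n\ge32\lambda\log(4p/\alpha)$ with $\lambda\ge576$. We obtain that, with probability at least $1-\alpha/2$, $|\bX B|_2\ge\sqrt n/2$ for all $B\in T$. On this event, either $|\Delta|_2\le R/\sqrt\lambda$, or $\Delta/|\Delta|_2\in T$ and $|\Delta|_2\le2|\bX\Delta|_2/\sqrt n$. In both cases, \eqref{basic} bounds the left-hand side of \eqref{up} by
$$
\Lambda/\sqrt\lambda\le\epsilon+2\sqrt\lambda\,\eta .
$$

For independent symmetric variables $\eta_i$, Efron (1969) gives
$$
\xP\Big(\Big|\sum_i\eta_i\Big|>x\Big(\sum_i\eta_i^2\Big)^{1/2}\Big)\le2e^{-x^2/2},\qquad\forall\,x>0 .
$$
As in Gautier and Tsybakov (2013), a union bound then shows that $\eta\le r\sqrt Q$ with probability at least $1-\alpha/2$. This proves \eqref{up}.

For the stated choice of $m$, we have $1\le m\le s$, and \eqref{psize} gives $2p+1\le2d^2\sqrt N+1\le N$. Also $s/m\le32\nu/\log N$. Hence $\lambda r^2$ is at most $\nu^2/(n\log N)$ times a constant depending on $\alpha$, and the last assertion follows.\hfill$\square$\vspace{0.3cm}

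{\it Discussion of Theorems~\ref{tlow} and \ref{tup}.}
\begin{enumerate}
\item Consider noiseless observations. Let $n^*(N)$ be the smallest $n$ for which some problem \eqref{general}, with a penalty of size at most $N$, has the following property: for each $B^*\in\Theta_s$, with probability at least $3/4$, it has solutions and all of them are accurate. For $(10ed)^4\le N\le e^\nu$, the two theorems give
$$
\frac{c\,\nu^2}{\log N\,(\log\log N)^4}\le n^*(N)\le\frac{C\nu^2}{\log N}.
$$
This is the precise form of \eqref{law}. The upper bound keeps its order for noisy observations with bounded $Q$, and the estimator does not use $Q$.

\item Let $s=d$. A penalty of polynomial size needs $n\ge cd^2/(\log d\,(\log\log d)^4)$, with $c$ depending on the degree of the polynomial. The nuclear norm needs only $n$ of the order $d$. Matching it requires $\log N\ge cd/\log^4d$. Thus the replacement of conic by linear programming, which costs nothing in rate for sparse vectors, loses almost all of the benefit of low rank.

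\item Let $s\le\sqrt d$, and let $N$ be polynomial in $d$. The lower bound is then of the order $s^2\log d/(\log\log d)^4$. The entrywise $\ell_1$ penalty, which ignores the rank, needs about $s^2\log d$ observations. It is therefore nearly the best penalty of polynomial size.

\item The same trade-off limits the verification of design conditions. By Corollary~\ref{crip}, a linear relaxation with $\E\,\delta_P\le1$ must have $\varphi(N)\ge c\nu^2/n$. This is an unconditional counterpart, for linear relaxations, of the complexity of about $\exp(s^2/n)$ that Ding, Kunisky, Wein and Bandeira (2021) obtain by the low-degree method. The corollary does not cover the sensitivity bounds of Gautier and Tsybakov (2013), in which $\Psi_n$ enters the constraints.

\item Theorem~\ref{tlow} requires that $F$ not depend on the design. Some restriction of this kind is to be expected in an unconditional bound, since linear programs with arbitrary data-dependent coefficients can encode any efficient algorithm. The words ``at least one solution'' are also needed, because for $F\equiv0$ and noiseless data $B^*$ is itself a least squares solution. When the solution is unique, the theorem says that it is inaccurate.

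\item The factor $(\log\log N)^4$ comes entirely from the factor $\log^2K$ in Lemma~\ref{lkey}. We do not know whether it can be removed from Theorem~\ref{twidth}.
\end{enumerate}

\end{document}
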